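# What a Public Schedule Is Worth: Minimax Exploitability by Debit Repayment

Claude

*Autonomous unpublished manuscript*

## Abstract

A game solver that visits chance outcomes in a fixed order receives biased feedback, because its strategy moves between visits. Guo and Ye charge this bias as a *target debit* and keep it within a budget, which preserves the $T^{-1/2}$ rate of regret matching. We determine what the best deterministic solver can achieve with any given order. For every schedule of outcome batches and every Hilbert class of payoffs, the minimax exploitability is $\Lambda^{-3/2}$, up to logarithmic factors in the horizon and the number of pure strategies. Here the *coverage length* $\Lambda$ is a shortest-path distance computed from the integration errors of the schedule's windows. The optimal solver repays its debit from later outcomes while damping its strategy at every time scale. A linear-time version gives a Koksma–Hlawka inequality for equilibrium computation: one pass over $T$ outcomes with payoff discrepancy $D$ yields exploitability $\widetilde O(D/T)$. For $K$ epochs of a persistent order on $N$ outcomes at width $B$, the optimal rate is $\widetilde\Theta\big(K^{-3/2}(D/N+(B/N)^{3/2})\big)$. In the worst case, deterministic adaptive control of width and order improves on the best fixed schedule by at most logarithmic factors.

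## 1 Introduction

Solvers in the counterfactual regret minimization (CFR) family spend much of their time evaluating chance outcomes (Zinkevich et al., 2007). A *public schedule* specifies which outcomes are evaluated at each event. Independent sampling gives unbiased feedback and a $T^{-1/2}$ rate (Lanctot et al., 2009). Persistent cyclic orders and low-discrepancy streams balance the outcomes more evenly, and they often do better in experiments (Guo and Ye, 2026; Li et al., 2026).

The available guarantees show no gain in rate from this balance. Guo and Ye bound the damage caused by a deterministic order and fall back to complete coverage when it grows too large. Li et al. obtain the Monte Carlo rate for a variant that gives up persistence. Two questions remain. How much is a given order worth, and which solver extracts that value?

Two equally likely outcomes already show what has to be measured. The orders $(1,2,1,2,\ldots)$ and $(1,\ldots,1,2,\ldots,2)$ have the same counts and the same cost. An adversary can place the next relevant fact about the game in whichever outcome is not being visited, and the solver then learns it only at the next switch. Our results imply that an order with $s$ switches has minimax exploitability $\widetilde\Theta((s+1)^{-3/2})$.

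The general answer replaces switches by windows. A window that integrates the payoffs with error $e$ receives length $e^{-2/3}$, and $\Lambda$ is the shortest way to cross the schedule by consecutive windows. Theorem 1 shows that $\Lambda^{-3/2}$ is both attainable and unavoidable.

The upper bound changes how the debit, meaning the accumulated feedback error, is treated. Payoffs are linear in the opponent's strategy, so the feedback for a whole past block can be re-estimated from the sum of that block's strategies. Later outcomes can be used for this purpose. We deliver the correction to the learner, which is damped at every dyadic scale so that it can absorb corrections of every size.

We make three contributions. **(i)** We characterize the minimax exploitability of every schedule (Theorem 1). **(ii)** We give a one-pass solver for extensive-form games with rate $\widetilde O(D/T)$, logarithmically many stored vectors, and amortized linear time per event (Theorem 2). **(iii)** We determine the optimal width of a persistent order and the worst-case value of adaptive control (Corollaries 1 and 2).

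## 2 Public Schedules as an Information Problem

**Game and output.** Two players with perfect recall play a zero-sum game. They have $m_0,m_1\ge2$ reduced pure strategies, and we put $R=\log(m_0m_1)$. Chance draws a label $j$ from a law $\pi$ on a set $J$, which may be infinite. Let $A_j(a,b)$ be player zero's payoff given label $j$ and pure strategies $a,b$. The target game is $A=\mathbb E_\pi A_j$, and

$$\operatorname{expl}(x,y)=\tfrac12\Big[\max_{x'}x'^\top Ay-\min_{y'}x^\top Ay'\Big].$$

Throughout, $C$ denotes absolute constants, and $\widetilde O,\widetilde\Theta$ hide powers of $R$ and of the logarithms of the horizon and the cut size.

**Schedule and feedback.** A schedule is a sequence of finite batches $S_1,\ldots,S_T\subseteq J$. At event $t$ the solver fixes one profile $(x,y)$ and receives $A_jy$ and $A_j^\top x$ for each $j\in S_t$. A traversal of outcome $j$ computes this information in sequence form. Using one profile per event follows the contract of Guo and Ye. An alternating round counts as two events, and a batch that is returned only as an average counts as one label.

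**Payoff class.** As is usual in quasi-Monte Carlo theory, prior knowledge is described by a real Hilbert space $\mathcal H$ and features $\phi_j\in\mathcal H$ with mean $\mu=\mathbb E_\pi\phi_j\ne0$. A game is *admissible* if

$$A_j(a,b)=\langle\mathbf A(a,b),\phi_j\rangle,\qquad \|\mathbf A(a,b)\|\le1 .$$

Every reproducing-kernel unit ball is of this form. The solver knows the class and the schedule, but not $\mathbf A$. Let $\mathcal E$ be the infimum, over deterministic solvers, of the worst exploitability of the output over admissible games.

**Coverage length.** For $0\le s<t\le T+1$, define

$$e(s,t)=\operatorname{dist}\big(\mu,\ \operatorname{span}\{\phi_j:j\in S_r,\ s<r<t\}\big).$$

This is the worst-case error of the best quadrature rule that uses only the events strictly between $s$ and $t$. With $0^{-2/3}=\infty$, put

$$\Lambda=\min_{0=t_0<t_1<\cdots<t_k=T+1}\ \sum_{r=1}^k e(t_{r-1},t_r)^{-2/3}. \tag{1}$$

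The path through every event shows that $\Lambda\le(T+1)\|\mu\|^{-2/3}$.

For example, take a finite cut with $\mathcal H=L^2(\pi)$ and $\phi_j=\mathbf 1_j/\pi_j$. Then $e(s,t)^2$ is the probability of the labels that the window misses. For two equally likely labels and a width-one order with $s$ switches, $1+s/2\le\Lambda\le2^{1/3}(s+1)$.

## 3 Coverage Length and Minimax Exploitability

We state the characterization, construct the solver that attains it, and then prove the converse.

**Theorem 1 (Value of a schedule).** *For every payoff class and every schedule of $T$ events,*

$$\boxed{\ \frac{\Lambda^{-3/2}}{C\log(T+2)}\ \le\ \mathcal E\ \le\ C\,R^2\log^{11/2}(T+2)\,\Lambda^{-3/2}.\ }$$

*The upper bound holds for all $m_0,m_1\ge2$. The lower bound holds whenever $m_0,m_1\ge8(T+1)$.*

Write a profile as one vector $z=(x,y)$ of total mass two. For an $\mathcal H$-valued array $\mathbf X$, let $\mathbf X[h]$ be the real matrix with entries $\langle\mathbf X(a,b),h\rangle$. Put

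$$\mathbf F=\begin{pmatrix}0&-\mathbf A\\ \mathbf A^\top&0\end{pmatrix},\qquad F=\mathbf F[\mu].$$

Then $F$ is skew-symmetric, and maximizing over profiles $u$ gives

$$\max_u\langle-Fz,u\rangle=2\operatorname{expl}(z). \tag{2}$$

**Why a shortest path appears.** To *buy* a vector $v\ge0$ at accuracy $\delta$, normalize each player's part of $v$ to a strategy, choosing any strategy for a zero part. Hold this profile for successive events until the span of their features contains some $h$ with $\|\mu-h\|\le\delta$. By linearity, the solver then knows $\mathbf F[h]v$. If $\delta\ge\|\mu\|$, take $h=0$ and use no event. The *price* of the purchase is $\delta^{-2/3}$.

**Lemma 1 (Coverage length is a budget).** *Any sequence of purchases with total price at most $\Lambda$ finishes within the schedule.*

**Proof.** Suppose a purchase uses events $s+1,\ldots,t$. It had not finished before event $t$, so $e(s,t)>\delta$, and the edge $(s,t)$ is shorter than its price. If a purchase starts after event $s$ and cannot finish, the same holds for the edge $(s,T+1)$. A failure would therefore give a path in (1) of length less than $\Lambda$. ∎

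### 3.1 A learner damped at every scale

Learner steps $i=1,\ldots,n$ are distinct from events: a step may use many events or none. Let $n=2^{\ell-1}$ with $\ell\ge2$. The letters $I,Q$ range over the dyadic subintervals of the root $O=\{1,\ldots,n\}$. These form $\ell$ levels, and $P(I)$ is the parent of $I$.

The learner receives estimates $G_0=0,G_1,\ldots,G_n$ of cumulative loss. Its scores $\theta_i$ are defined by

$$\sum_{I\ni i}\frac{\theta_i-\alpha_I}{|I|}=-\eta\,(G_i-G_{i-1}). \tag{3}$$

Here $\alpha_I$ is the mean score over the $|I|$ steps immediately before $I$, and $\alpha_I=0$ if $\min I=1$. Applying softmax separately to each player gives the profile $z_i=\operatorname{softmax}(\theta_i)$ and the anchor $c_I=\operatorname{softmax}(\alpha_I)$. With $z_0$ uniform, $c_O=z_0$ and $c_{\{i\}}=z_{i-1}$.

Put $Z_i=z_1+\cdots+z_i$. For $I\ne O$, define

$$d_I=c_I-c_{P(I)},\qquad p_I=|I|\,d_I,\qquad q_I=\sum_{s\in P(I),\ s<\min I}(z_s-c_{P(I)}).$$

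For the root, let $d_O=z_0$, $p_O=nz_0$ and $q_O=0$. All these vectors are known when $I$ begins. Evaluating $p_I$ predicts the feedback of the coming block. Evaluating $q_I$ repays the error of its completed sibling.

With $\lambda_I(i)=(i-\min I+1)/|I|\in(0,1]$, we have

$$Z_{i-1}+z_{i-1}=\sum_{I\ni i}\big(\lambda_I(i)\,p_I+q_I\big). \tag{4}$$

Indeed, put $Y_I=Z_{\min I-1}+(i-\min I+1)c_I$. The summand equals $Y_I-Y_{P(I)}$ for $I\ne O$ and equals $Y_O$ at the root, so the sum is $Y_{\{i\}}$.

Let $\mathrm{KL}$ be the sum of the two players' relative entropies, and let $H(z,z')=\|\sqrt z-\sqrt{z'}\|_2$. Recall that $H^2\le\mathrm{KL}$. We measure motion by

$$V_I=\frac1{|I|}\sum_{i\in I}\mathrm{KL}(z_i\|c_I),\qquad \sigma_I=\sqrt{V_I}+\sqrt{2V_{P(I)}}\ \ (I\ne O),\qquad \sigma_O=1,\qquad \Sigma=\sum_I\sigma_I^2 .$$

**Lemma 2 (Multiscale regret).** *For every sequence $(G_i)$ and every profile $u$,*

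$$\frac{\Sigma}{10}+\eta\sum_{i=1}^n\langle G_i-G_{i-1},z_i-u\rangle\le2\ell R. \tag{5}$$

*Moreover, for $I\ne O$ with parent $P$,*

$$H(c_I,c_P)\le\sigma_I,\qquad \sum_{s\in P,\ s<\min I}H(z_s,c_P)\le|I|\sigma_I,\qquad H(z_i,z_{i-1})\le\sigma_{\{i\}}. \tag{6}$$

**Proof.** Equation (3) and the three-point identity give

$$\eta\langle G_i-G_{i-1},z_i-u\rangle=\sum_{I\ni i}\frac{\mathrm{KL}(u\|c_I)-\mathrm{KL}(u\|z_i)-\mathrm{KL}(z_i\|c_I)}{|I|}.$$

The map $\theta\mapsto\mathrm{KL}(u\|\operatorname{softmax}\theta)$ is convex. Hence $\mathrm{KL}(u\|c_I)$ is at most the mean of $\mathrm{KL}(u\|z_i)$ over the preceding interval of the same length. On each level, the first two terms therefore telescope to at most $\mathrm{KL}(u\|z_0)\le R$. The sum over $i$ is thus at most $\ell R-\sum_IV_I$.

Each interval has at most two children, and $\sigma_I^2\le2V_I+4V_{P(I)}$. So $\Sigma\le1+10\sum_IV_I$, which proves (5).

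For the first bound in (6), average $H(c_I,c_P)\le H(z_i,c_I)+H(z_i,c_P)$ over $i\in I$ and apply Cauchy–Schwarz. The sum in the second bound is at most $\sqrt{|I|\,|P|V_P}=|I|\sqrt{2V_P}$. The third follows from $c_{\{i\}}=z_{i-1}$. ∎

Cauchy–Schwarz also gives $\|z-z'\|_1\le3H(z,z')$. Consequently, for every $I$ and $i$,

$$\|p_I\|_1,\ \|q_I\|_1\le3|I|\sigma_I,\qquad \|z_i-z_{i-1}\|_1\le3\sigma_{\{i\}}. \tag{7}$$

### 3.2 A debit-repaying solver

Rescaling the features multiplies $\mathcal E$ and $\Lambda^{-3/2}$ by the same factor, so assume $\|\mu\|=1$.

For $1\le i\le n+1$, let $w_i$ be the coordinatewise maximum of the anchors $c_I$ with $\min I\le i$ and the profiles $z_s$ with $s<i$. Write $|w|=\sum_aw(a)$ and

$$\|v\|_{1/w}^2=\sum_a\frac{v(a)^2}{w(a)},\qquad \|\mathbf X\|_w^2=\sum_{a,b}w(a)w(b)\|\mathbf X(a,b)\|^2 .$$

By Cauchy–Schwarz,

$$|\zeta^\top\mathbf X[h]v|\le\|h\|\,\|\mathbf X\|_w\,\|\zeta\|_{1/w}\|v\|_{1/w}. \tag{8}$$

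If $z,z'\le w$, then $\|z-z'\|_{1/w}\le2H(z,z')$. Thus (6) gives, for $w\ge w_{\min I}$,

$$\|p_I\|_{1/w},\ \|q_I\|_{1/w}\le2|I|\sigma_I,\qquad \|z_i-z_{i-1}\|_{1/w_{i+1}}\le2\sigma_{\{i\}}. \tag{9}$$

**Table 1.** Step $i$ of the solver, with $\eta=10^{-6}/(\ell^3\sqrt R)$. The output is $Z_n/n$.

| | Action |
|---|---|
| 1 | For each $I$ starting at $i$, buy every nonzero positive or negative part $v$ of $p_I$ and $q_I$ at accuracy $1/\lVert v\rVert_{1/w_i}$. |
| 2 | Let $\mathcal V_i$ be the set of skew-symmetric $\mathcal H$-valued arrays, with entries of norm at most one, that reproduce every purchase so far. |
| 3 | Let $\mathbf M_i$ minimize $\lVert\cdot\rVert_{w_i}$ over $\mathcal V_i$, and put $M_i=\mathbf M_i[\mu]$. |
| 4 | Set $G_i=M_i(Z_{i-1}+z_{i-1})$ and apply (3). |

The sets $\mathcal V_i$ are closed, convex and decreasing, and they contain $\mathbf F$. The minimizer therefore exists and is unique.

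**Proof of the upper bound in Theorem 1.** For now, suppose that any purchase that overruns the schedule is answered exactly, with $h=\mu$. The last step of the proof shows that no purchase overruns.

Put $W=180\ell^2R$. Let $\tau\le n$ be the last step with $|w_\tau|\le W$; it exists because $|w_1|=2$. We analyze the *stopped run*, which follows the solver through step $\tau$ and then continues (3) with $G_i=G_\tau$. It has the same $w_{\tau+1}$ as the actual run. Lemma 2 applies to it, and $\sigma_I$ and $\Sigma$ below refer to it.

*Step 1: the weights.* In each coordinate, the square root of any anchor or iterate equals $\sqrt{z_0}$ plus at most $\ell$ distinct increments of the form $\sqrt{c_I}-\sqrt{c_{P(I)}}$ or $\sqrt{z_i}-\sqrt{z_{i-1}}$. Apply Cauchy–Schwarz, bound the squares of these increments by the sum of all squared increments, and sum over coordinates. By (6),

$$|w_{n+1}|\le(\ell+1)\big(2+2(\Sigma-1)\big)\le3\ell\Sigma. \tag{10}$$

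At most $\ell$ profiles enter the maximum at one step, so also $|w_{\tau+1}|\le W+2\ell\le2W$.

*Step 2: the model moves little at every scale.* Call $I$ *active* if $2\le\min I\le\tau$. For an active interval, put

$$s=\min I-1,\qquad s'=\min\{\max I,\tau\},\qquad \mathbf X_I=\mathbf M_{s'}-\mathbf M_s,$$

and let $X_I=\mathbf X_I[\mu]$ and $\xi_I=\|\mathbf X_I\|_{w_{s'+1}}$.

Let $\Phi_i=\|\mathbf M_i\|_{w_i}^2$, which lies in $[0,W^2]$ for $i\le\tau$. The array $\mathbf M_s$ has least norm in a convex set that contains $\mathbf M_{s'}$. Hence

$$\|\mathbf X_I\|_{w_s}^2\le\|\mathbf M_{s'}\|_{w_s}^2-\Phi_s\le\Phi_{s'}-\Phi_s .$$

Entries of $\mathbf X_I$ have norm at most two, so

$$\xi_I^2\le\Phi_{s'}-\Phi_s+4\big(|w_{s'+1}|^2-|w_s|^2\big).$$

On one level, the $\Phi$ terms telescope and each increment of $|w_i|^2$ is counted at most twice. Therefore

$$\sum_{I\text{ active}}\xi_I^2\le\ell\big(W^2+8(2W)^2\big)=33\ell W^2. \tag{11}$$

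*Step 3: the cost of repayment.* We bound

$$\mathcal B=\sum_{i=2}^\tau z_i^\top(M_i-M_{i-1})Z_{i-1}.$$

Let $X$ be skew-symmetric and let $I$ have parent $P$. The vector $Z_{\min I-1}-Z_{\min P-1}$ equals $q_I$ plus a multiple of $c_P$, and $c_P^\top Xc_P=0$. Thus

$$c_I^\top XZ_{\min I-1}-c_P^\top XZ_{\min P-1}=d_I^\top XZ_{\min I-1}+c_P^\top Xq_I .$$

Telescope this identity from $\{i\}$ to the root with $X=M_i-M_{i-1}$, and sum over $i$. Intervals starting at step 1 contribute zero, so

$$\mathcal B=\sum_{i=2}^\tau(z_i-z_{i-1})^\top X_{\{i\}}Z_{i-1}+\sum_{I\text{ active}}\Big(d_I^\top X_IZ_{\min I-1}+c_{P(I)}^\top X_Iq_I\Big). \tag{12}$$

Fix an active $I$ and put $w=w_{s'+1}$. If $v$ was bought by step $s$ with vector $h$, both models reproduce that purchase. Hence $X_Iv=\mathbf X_I[\mu-h]v$. By (8), the choice of accuracy, and monotonicity of the weights,

$$|\zeta^\top X_Iv|\le\xi_I\|\zeta\|_{1/w}\qquad\text{for every }\zeta. \tag{13}$$

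By (4), $Z_s$ is $z_s-z_{s-1}$ plus at most $4\ell-2$ such vectors, with coefficients in $[-1,1]$. Also $\|z_s-z_{s-1}\|_{1/w}^2\le\|z_s-z_{s-1}\|_1\le4$. Equations (8) and (13) now give

$$|\zeta^\top X_IZ_s|\le4\ell\,\xi_I\|\zeta\|_{1/w}.$$

By (9), each term of the first two types in (12) has absolute value at most $8\ell\xi_I\sigma_I$.

If $q_I\ne0$, then $P=P(I)$ began by step $s$. In that case $c_P=\sum_{Q\supseteq P}p_Q/|Q|$ is a combination of vectors bought by step $s$, with total absolute coefficient at most $4/|P|=2/|I|$. Skew-symmetry, (13) and (9) bound the third type of term by $4\xi_I\sigma_I$. Combining these bounds with (11),

$$|\mathcal B|\le18\ell\sum_{I\text{ active}}\xi_I\sigma_I\le104\,\ell^{3/2}W\sqrt\Sigma. \tag{14}$$

*Step 4: exploitability.* Put $r_i=M_i(z_i-z_{i-1})$ and $r_0=0$, so that $G_i=M_iZ_i-r_i$ for $1\le i\le\tau$. Skew-symmetry and summation by parts give

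$$\sum_{i=1}^\tau\langle G_i-G_{i-1},z_i-u\rangle=\mathcal B-\langle M_\tau Z_\tau,u\rangle-\langle r_\tau,z_\tau-u\rangle+\sum_{i<\tau}\langle r_i,z_{i+1}-z_i\rangle .$$

Entries of $M_i$ lie in $[-1,1]$. By (7), the last two terms have total absolute value at most $16+9\Sigma$.

A vector $v$ bought by step $\tau$ at accuracy $\delta$ satisfies

$$\|(M_\tau-F)v\|_\infty\le2\delta\|v\|_1\le2\sqrt W .$$

Using (4) again, $\|(M_\tau-F)Z_\tau\|_\infty\le(4\ell-2)\,2\sqrt W+8\le8\ell\sqrt W$.

Substitute these estimates and (14) into (5), and maximize over $u$ using (2):

$$\frac\Sigma{10}+2\eta\tau\operatorname{expl}(Z_\tau/\tau)\le2\ell R+\eta\Big(104\,\ell^{3/2}W\sqrt\Sigma+9\Sigma+16\ell\sqrt W+16\Big).$$

Since $\eta\ell^{3/2}W=180\cdot10^{-6}\sqrt{\ell R}$, the last term is at most $(\Sigma+\ell R)/100$. Hence

$$\frac\Sigma{20}+2\eta\tau\operatorname{expl}(Z_\tau/\tau)\le3\ell R .$$

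In particular $\Sigma\le60\ell R$, and (10) gives $|w_{\tau+1}|\le W$. By the definition of $\tau$, this forces $\tau=n$. The stopped run is therefore the actual run, and

$$\operatorname{expl}(Z_n/n)\le C\ell^4R^{3/2}/n. \tag{15}$$

*Step 5: the total price.* Each interval makes at most four purchases. By (9) and Hölder's inequality, their total price is at most

$$4\sum_I(2|I|\sigma_I)^{2/3}\le4\,(2\ell n)^{2/3}\,\Sigma^{1/3}\le25\,\ell R^{1/3}n^{2/3}.$$

Choose the largest $\ell\ge2$ for which the right side is at most $\Lambda$. By Lemma 1, no purchase overruns the schedule. Maximality gives $1/n\le C\ell^{3/2}R^{1/2}\Lambda^{-3/2}$, and $\Lambda\le T+1$ gives $\ell\le C\log(T+2)$. Now (15) is the claimed bound.

If no such $\ell$ exists, then $\Lambda\le CR^{1/3}$. The bound then holds for any output, because exploitability is at most one. ∎

### 3.3 Why no deterministic solver can do better

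The converse hides one link of a chain in each window of a path. We allow the solver to choose its labels adaptively, as needed in Section 5.

**Proposition 1 (One hidden link per window).** *Fix $0=t_0<\cdots<t_k=T+1$ and $e_1,\ldots,e_k>0$, and put $\Lambda_0=\sum_re_r^{-2/3}$. Consider a deterministic solver whose batches, possibly chosen adaptively, always satisfy $e(t_{r-1},t_r)\ge e_r$. If $m_0,m_1\ge8(T+1)$, then on some admissible game its output has exploitability at least*

$$\frac{\Lambda_0^{-3/2}}{288\log(4T+4)}.$$

Applying this to a shortest path in (1) proves the lower bound in Theorem 1.

**Proof.** Let $m=4(T+1)$. We construct an $m\times m$ array and give player zero each row together with its negative. Player zero's strategies then act as the vectors $x\in\mathbb R^m$ with $\|x\|_1\le1$. Larger games are obtained by duplicating actions.

Let $(x_t,y_t)$ be the profile at event $t$, and treat the output as $(x_{T+1},y_{T+1})$. Extend the solver arbitrarily to transcripts that no admissible game produces. Put

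$$\kappa=12\sqrt{\log m},\qquad \omega_r=e_r^{-2/3}/\Lambda_0,\qquad \rho_0=\kappa,\qquad \rho_r=\sqrt{\omega_r+\omega_{r+1}}\quad(1\le r<k).$$

*Construction.* Every subspace of $\mathbb R^m$ of codimension at most $m/2$ contains a vector with $\|v\|_2^2=m$ and $\|v\|_\infty\le\sqrt2$. To find one, take a vertex of the intersection of the subspace with $[-1,1]^m$. At least $m/2$ of its coordinates are $\pm1$, so rescaling it suffices. Call such a vector *flat*.

Let $v_0=\mathbf 1$. At time $t_r$, after seeing the solver's profile, choose:

- $f_r\in\mathcal H$ with $\|f_r\|\le1$ and $\langle f_r,\mu\rangle=e_r$, orthogonal to all features used strictly between $t_{r-1}$ and $t_r$;
- a flat $v_r$ orthogonal to $v_0,\ldots,v_{r-1}$ and to $y_1,\ldots,y_{t_r}$;
- a flat $u_r$ orthogonal to $u_1,\ldots,u_{r-1}$ and to $x_1,\ldots,x_{t_r}$.

The first choice is possible because $e(t_{r-1},t_r)\ge e_r$. Each of the others involves at most $2(T+1)=m/2$ constraints. Multiply $v_r$ and then $u_r$ by independent uniform signs. Define

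$$g_r=\omega_r\Big(\frac{v_{r-1}}{\rho_{r-1}}-\frac{v_r}{\rho_r}\Big)\quad(r<k),\qquad g_k=\omega_k\frac{v_{k-1}}{\rho_{k-1}},\qquad \mathbf A(a,b)=\frac1\kappa\sum_{r=1}^ku_r(a)\,g_r(b)\,f_r .$$

*Consistency.* Answer event $t$ using only the terms with $t_r\le t$, which have already been defined. We check that a term with $t_r>t$ contributes nothing.

Its left product vanishes because $u_r\perp x_t$. If $t>t_{r-1}$, its right product vanishes because $f_r$ is orthogonal to the features of event $t$. If $t\le t_{r-1}$, it vanishes because $v_{r-1},v_r\perp y_t$. All answers therefore agree with $\mathbf A$.

*Admissibility.* A Hilbert-space martingale starting at zero, with increments bounded by constants $\beta_r$, reaches norm $\kappa$ with probability at most $2\exp(-\kappa^2/(2\sum_r\beta_r^2))$ (Pinelis, 1994, Theorem 3.5).

Each $\kappa\mathbf A(a,b)$ is the final value of such a martingale with $\beta_r=4\sqrt{\omega_r}$. So is each coordinate of $\sum_{1\le r<k}\rho_rv_r$, with $\beta_r=\sqrt2\rho_r$. In both cases $\sum_r\beta_r^2\le16$. Since $2(m^2+m)m^{-9/2}<1$, some choice of signs makes all these norms at most $\kappa$.

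Fix those signs. Then $\mathbf A$ is admissible, and

$$y^*=\frac1{\kappa m}\sum_{r=0}^{k-1}\rho_rv_r$$

is a probability vector.

*The gap.* Orthogonality gives $g_r^\top y^*=0$ for $r<k$, and $u_k\perp x_{T+1}$. Hence $x_{T+1}^\top Ay^*=0$.

The vector $x^*=m^{-1}\sum_r\sqrt{\omega_r}\,u_r$ satisfies $\|x^*\|_1\le\sqrt m\|x^*\|_2=1$. Since $e_r\omega_r^{3/2}=\Lambda_0^{-3/2}$ for every $r$, its payoff vector telescopes:

$$A^\top x^*=\frac1\kappa\sum_re_r\sqrt{\omega_r}\,g_r=\frac{\Lambda_0^{-3/2}}{\kappa^2}\,\mathbf 1 .$$

The output therefore has exploitability at least $\Lambda_0^{-3/2}/(2\kappa^2)$. ∎

## 4 Debit Repayment in Linear Time

The solver of Table 1 stores a model of the game. We now remove the model and substitute sample averages directly into (4). The resulting solver needs no Hilbert structure and runs on the game tree.

For a width-one schedule $j_1,\ldots,j_T$, say that the *payoff discrepancy* is at most $D$ if

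$$\Big|\sum_{s=1}^t\big(A_{j_s}(a,b)-A(a,b)\big)\Big|\le D\qquad\text{for all }t\le T\text{ and all }a,b. \tag{16}$$

This condition involves only fixed pure strategies. It does not refer to the learner's path.

**Theorem 2 (Koksma–Hlawka inequality for equilibria).** *Suppose $|A(a,b)|\le1$ and (16) holds for a known $D\ge1$. A deterministic solver that evaluates each scheduled outcome at most once, in order, returns a profile with*

$$\boxed{\ \operatorname{expl}\le C\,R\,\log^3(T+2)\,\frac DT.\ }$$

*It stores $O(\log T)$ sequence-form vectors. Beyond the evaluations, it makes $O(1)$ amortized passes over the players' decision trees per event.*

**Proof.** The claim is trivial for $T<16$. Otherwise take the largest $\ell\ge2$ with $4\ell n\le T$, and put $\eta=1/(2550\,\ell D)$.

When interval $I$ begins, estimate $Fv$ for each $v\in\{p_I,q_I\}$ as follows. Write each player's part of $v$ as $\gamma'x'-\gamma''x''$, where $x',x''$ are strategies and $\gamma',\gamma''\ge0$ sum to at most the $\ell_1$ norm of that part. The positive and negative parts give such a splitting, and equality of realization plans is enough. Hold the first pair of strategies for $|I|$ events and the second pair for the next $|I|$ events. Average the feedback and recombine it into an estimate $\widehat{Fv}$. In total this uses $4\ell n$ events.

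By (16), the average payoff matrix over $|I|$ consecutive events is within $2D/|I|$ of $A$ in every entry. Thus (7) gives

$$\|\widehat{Fv}-Fv\|_\infty\le6D\sigma_I .$$

Run (3) with

$$G_i=\sum_{I\ni i}\Big(\lambda_I(i)\,\widehat{Fp_I}+\widehat{Fq_I}\Big),$$

and output $Z_n/n$.

Let $E_i=G_i-FZ_i$ be the outstanding error, and put $\beta_I=\|E_{\max I}-E_{\min I-1}\|_\infty$. Skew-symmetry gives

$$\sum_i\langle G_i-G_{i-1},z_i-u\rangle=-\langle FZ_n,u\rangle-\langle E_n,u\rangle+\sum_i\langle E_i-E_{i-1},z_i\rangle .$$

Substitute $z_i=(z_i-z_{i-1})+\sum_{I\ni i}d_I$ and sum within each interval. By (7), and because $\|d_O\|_1=\|u\|_1=2$, the last two terms have total absolute value at most $6\sum_I\sigma_I\beta_I$.

By (4), the sequence $E$ is a sum of pieces $E^Q$, each zero outside its interval $Q$. On $Q$,

$$E_i^Q=\lambda_Q(i)\big(\widehat{Fp_Q}-Fp_Q\big)+\big(\widehat{Fq_Q}-Fq_Q\big),$$

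with the additional term $-F(z_i-z_{i-1})$ when $Q=\{i\}$. Including its jumps from and to zero, $E^Q$ has total variation at most $30D\sigma_Q$ in the sup norm.

An increment of $E$ between two steps involves at most $2\ell$ pieces. On any one level, Cauchy–Schwarz therefore gives

$$\sum_I\beta_I^2\le2\ell\sum_Q(30D\sigma_Q)^2=1800\,\ell D^2\Sigma .$$

Summing over levels, $6\sum_I\sigma_I\beta_I\le255\,\ell D\Sigma$. After multiplication by $\eta$, this is absorbed by the term $\Sigma/10$ in (5). Hence

$$\operatorname{expl}(Z_n/n)\le\frac{\ell R}{\eta n}=\frac{2550\,\ell^2DR}{n}.$$

Maximality of $\ell$ gives $T<12\ell n$, which proves the bound. Appendix B gives the sequence-form implementation. ∎

**Why the rate is optimal.** Suppose $\pi$ has no atoms and $D\le T$. Make all payoffs zero on the scheduled labels. On the other labels, let one of two actions pay $D/T$ and the other pay $-D/T$. Both assignments satisfy (16), and they give identical feedback. Every solver, even a randomized one, has expected exploitability at least $D/(2T)$ on one of them.

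## 5 Consequences for Order, Width, and Control

### 5.1 Low-discrepancy orders beat the Monte Carlo rate

Let $\pi$ be uniform on $[0,1]$. Suppose each function $j\mapsto A_j(a,b)$ takes values in $[-1,1]$ and has total variation at most $\mathrm{Var}$. The first $t$ points of a golden-ratio Weyl stream have star discrepancy $O(\log(t+1)/t)$. Koksma's inequality bounds integration error by variation times star discrepancy (Niederreiter, 1992). Theorem 2 therefore gives

$$\operatorname{expl}=O\big(R\,(1+\mathrm{Var})\log^4(T+2)/T\big),$$

however many distinct outcomes there are.

The choice of learner matters. The appendix of Guo and Ye exhibits a game and an order of discrepancy $\Theta(\sqrt T)$ on which RM+ does not converge. On that same order, Theorem 2 gives $\widetilde O(T^{-1/2})$.

### 5.2 A persistent order has a critical width

**Corollary 1 (Persistent orders).** *Cycle through $N$ equally likely labels for $K$ epochs at a width $B$ dividing $N$, so that $T=KN/B$. Consider the games with $|A_j(a,b)|\le1$ for which one pass through the order has payoff discrepancy at most $D\le N$. If $m_0,m_1\ge8(T+1)$, the deterministic minimax exploitability over these games is*

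$$\boxed{\ \widetilde\Theta\Big(K^{-3/2}\Big[\frac DN+\Big(\frac BN\Big)^{3/2}\Big]\Big).\ }$$

*The upper bound holds in all dimensions and uses only batch averages.*

**Proof.** Put $L=N/B$. If $D=0$, all labels have the same payoffs and the one-dimensional class below gives both bounds, so assume $D>0$.

For the upper bound, treat each batch as a label. Fix a payoff entry, with mean $\bar f$, and let $U_i$ be its centered prefix sum after $i$ batches, for $i\in\mathbb Z_L$. Encode the entry as

$$\frac1{\sqrt2}\Big(\bar f\,\mathbf e_*+\sum_{i\in\mathbb Z_L}\frac{U_i}{D\sqrt L}\,\mathbf e_i\Big)\in\mathbb R^{L+1}.$$

This vector has norm at most one. With $\Gamma=D\sqrt L/B$, the mean and the batch features are

$$\mu=\sqrt2\,\mathbf e_*,\qquad \phi_t=\mu+\sqrt2\,\Gamma(\mathbf e_t-\mathbf e_{t-1}).$$

Consider a window containing $g=t-s-1$ events. If $g=0$ its error is $\sqrt2$, and if $g\ge L$ its error is zero. Otherwise give its $i$th event weight proportional to $i(g+1-i)$, with the weights summing to one. The successive differences of the weights, including both ends, have squared norm

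$$\frac{12}{g(g+1)(g+2)}\le\frac{16}{(g+1)^3}.$$

In all cases $e(s,t)\le6(1+\Gamma)(t-s)^{-3/2}$. Summing along any path gives $\Lambda^{-3/2}\le6(1+\Gamma)(KL)^{-3/2}$. Theorem 1 now gives the upper bound.

For the lower bound, apply Theorem 1 to two subclasses. First take $\mathcal H=\mathbb R$ and $\phi_j=1$. These games have zero discrepancy and $\Lambda=T+1$, which gives the width term. This suffices when $L=1$.

For $L\ge2$, take $\mathcal H=\mathbb R^2$. Give the labels in the first $\lfloor L/2\rfloor$ batches the feature $\frac D{2N}\mathbf e_1$, and give the others $\frac D{2N}\mathbf e_2$. Admissible games then satisfy both payoff conditions, and both coordinates of $\mu$ are at least $D/(6N)$. The path through the last event of each of these two groups in every epoch has $2K+1$ edges, each with error at least $D/(6N)$. Thus $\Lambda^{-3/2}\ge\frac D{6N}(2K+1)^{-3/2}$. ∎

Every width $B\le N^{1/3}D^{2/3}$ is therefore optimal up to logarithms. At equal work, such a width improves on complete coverage by the factor $N/D$ at every depth $K$. Reaching exploitability $\varepsilon$ takes

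$$\widetilde O\big(N+N^{1/3}(D/\varepsilon)^{2/3}\big)$$

outcome evaluations.

A uniformly random order has $D\le\sqrt{2N(R+\log(2N/\delta))}$ with probability $1-\delta$. This follows from Hoeffding's (1963) inequality for sampling without replacement and a union bound. One initial shuffle thus gives $\widetilde O(N+(N/\varepsilon)^{2/3})$ evaluations, and an order of lower discrepancy gives fewer. For comparison, unbiased variance reduction needs $\widetilde O(N+\sqrt N/\varepsilon)$ evaluations (Alacaoglu and Malitsky, 2022), and the best complete-coverage method needs $\widetilde O(N\varepsilon^{-2/3})$ (Karmarkar et al., 2026). The linear-time solver of Theorem 2 already matches the former bound with one shuffle.

### 5.3 A fixed schedule matches every deterministic controller

Let $\epsilon_i$ be the infimum of the distance from $\mu$ to the span of $i$ features. This is the optimal $i$-point quadrature error. Put

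$$\gamma_T=\max_{0\le i\le T}\ \epsilon_i\Big(\frac{i+1}{T+1}\Big)^{3/2}.$$

**Corollary 2 (Value of adaptive control).** *Let $m_0,m_1\ge8(T+1)$. Every deterministic solver that chooses widths and orders adaptively, and makes at most $T$ outcome evaluations including audits, has worst-case exploitability at least $\gamma_T/(C\log(T+2))$. A fixed width-one schedule attains $\widetilde O(\gamma_T)$.*

**Proof.** Split the adaptive solver's batches into width-one events. Let $i$ attain the maximum, and apply Proposition 1 with $t_r=\min\{r(i+1),T+1\}$ and $e_r=\epsilon_i$. There are at most $2(T+1)/(i+1)$ edges, which gives the lower bound.

For the upper bound, let $\nu=1+\lfloor\log_2T\rfloor$ lanes take turns. Lane $k\in\{0,\ldots,\nu-1\}$ cycles through $2^k$ labels whose span is within $\gamma_T((T+1)/2^k)^{3/2}$ of $\mu$. Such labels exist because $\epsilon_{2^k}$ is strictly smaller than this number.

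If $\nu2^k<t-s\le\nu2^{k+1}$, the window between $s$ and $t$ contains a full cycle of lane $k$. If $t-s\le\nu$, use $e(s,t)\le\epsilon_0\le\gamma_T(T+1)^{3/2}$. In both cases,

$$e(s,t)\le\gamma_T\Big(\frac{2\nu(T+1)}{t-s}\Big)^{3/2}.$$

Hence $\Lambda\ge\gamma_T^{-2/3}/(2\nu)$, and Theorem 1 applies. ∎

If $\epsilon_i\asymp(i+1)^{-\alpha}$, the optimal exploitability is $\widetilde\Theta(T^{-\min\{\alpha,3/2\}})$. For $\alpha\le3/2$, solving the game therefore takes, up to logarithms, no more evaluations than integrating a single payoff.

## 6 Related Work

Guo and Ye (2026) formulate deterministic public feedback as a choice of width and order, and they introduce target debit. They also give a four-round example in which counts and other summaries do not determine the charge. Theorem 1 identifies the statistic of an order that determines its worst-case value. Li et al. (2026) introduce persistent Weyl streams for Monte Carlo CFR and bound their local frequency errors.

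Under complete coverage, $\Lambda$ is proportional to $T$. In that case Theorem 1 recovers the $T^{-3/2}$ upper bound of Karmarkar et al. (2026) and the lower bound of Kornowski and Shamir (2026). Wu and Fang (2026) extend that lower bound to randomized solvers. These works assume exact products with the target matrix.

The variance-reduction bounds of Carmon et al. (2019) and Alacaoglu and Malitsky (2022) use conditionally unbiased samples. Shuffled methods for variational inequalities are analyzed by Emmanouilidis et al. (2024) and Medyakov et al. (2025). Lu et al. (2022a,b) relate the convergence of SGD in smooth minimization to window and prefix errors. We know of no earlier schedule-by-schedule characterization for games, and no earlier $\widetilde O(D/T)$ bound. Appendix A credits the individual techniques.

## 7 Limitations and Conclusion

**Conclusion.** The worst-case value of a public schedule is determined by how well its consecutive windows integrate the payoffs. A solver attains that value by repaying feedback errors from later outcomes and damping its motion at all scales. It needs neither unbiased samples nor a complete-coverage fallback, and a balanced order improves its rate.

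**Scope and limitations.**

- The learner is a damped form of multiplicative weights. We claim no improved rate for regret matching.
- Theorem 1 counts evaluations. Its solver works in normal form and solves a convex program at each step. Only Theorem 2 is efficient on large trees.
- Tightness is up to powers of $R$. This quantity is logarithmic for matrix games, but it can grow linearly with the number of information sets.
- Proposition 1 concerns deterministic solvers and games with order $T$ pure strategies.
- If players observe the label and continue in separate subgames, $D$ can be of order $N$ for every order. Corollary 1 then gives no advantage over complete coverage.
- The solvers use real arithmetic and a known horizon. The constants are not optimized, and we report no experiments.

## References

- A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. COLT, 2022.
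- Y. Carmon, Y. Jin, A. Sidford, and K. Tian. Variance reduction for matrix games. NeurIPS, 2019.
- C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. STOC, 2010.
- K. Emmanouilidis, R. Vidal, and N. Loizou. Stochastic extragradient with random reshuffling: Improved convergence for variational inequalities. arXiv:2403.07148, 2024.
- G. Farina, C.-W. Lee, H. Luo, and C. Kroer. Kernelized multiplicative weights for 0/1-polyhedral games. ICML, 2022.
- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- J. Guo and L. Ye. CFR without unbiasedness: Debit-budgeted public feedback. arXiv:2608.14761, 2026.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- I. Karmarkar, L. O'Carroll, and A. Sidford. Solving zero-sum games with fewer matrix-vector products. arXiv:2509.04426, 2025.
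- I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
- G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, revised 2026.
- M. Lanctot, K. Waugh, M. Zinkevich, and M. Bowling. Monte Carlo sampling for regret minimization in extensive games. NeurIPS, 2009.
- B. Li, Y. Chen, and L. Huang. Correlated chance sampling for Monte Carlo counterfactual regret minimization. arXiv:2607.27035, 2026.
- Y. Lu, S. Y. Meng, and C. De Sa. A general analysis of example-selection for stochastic gradient descent. ICLR, 2022a.
- Y. Lu, W. Guo, and C. De Sa. GraB: Finding provably better data permutations than random reshuffling. NeurIPS, 2022b.
- D. Medyakov, G. Molodtsov, G. Evseev, E. Petrov, and A. Beznosikov. Shuffling heuristic in variational inequalities: Establishing new convergence guarantees. arXiv:2509.04133, 2025.
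- H. Niederreiter. *Random Number Generation and Quasi-Monte Carlo Methods*. SIAM, 1992.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
- A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. NeurIPS, 2013.
- F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech, 2014.
- J. Traub, G. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.
- M. Zinkevich, M. Johanson, M. Bowling, and C. Piccione. Regret minimization in games with incomplete information. NeurIPS, 2007.

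## Appendix A. Extended Related Work

**Upper bounds.** Two ideas come from Karmarkar et al. (2025, 2026). One is to learn a payoff model under a locally weighted Frobenius potential. The other is to regularize toward several past points in order to control the drift of the local norms.

The extra copy of $z_{i-1}$ in $G_i$ is the optimistic prediction of Rakhlin and Sridharan (2013). Evaluating differences at graded accuracies is the principle of multilevel Monte Carlo (Giles, 2008). Dyadic estimates of prefix sums appear in Dwork et al. (2010), and returning past errors to a learner appears in Seide et al. (2014). Inequality (10) is the Rademacher–Menshov argument.

The steps specific to this paper are the shortest-path budget, the repayment decomposition (4), and identity (12). That identity pairs model motion with strategy motion at the same scale, which allows every purchase to have a different bias.

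**Lower bounds.** The telescoping chain of orthogonal vectors is due to Kornowski and Shamir (2026). Woodworth and Srebro (2016) hide successive links in the unqueried components of a finite sum. Fooling functions and minimum-norm interpolation are classical (Traub et al., 1988). Proposition 1 attaches a fooling function to each link and weights the links unequally, which produces the functional (1).

## Appendix B. Sequence-Form Implementation

This appendix proves the time and memory claims of Theorem 2. Fix one player. Let $\Pi$ be the linear map from weights on reduced pure strategies to sequence form. Write $\varsigma$ for a sequence, $\mathcal C(\varsigma)$ for the information sets immediately following it, and $(\iota,a)$ for action $a$ at information set $\iota$.

**Scores and strategies.** Every feedback vector has the form $\Pi^\top g$, where $g$ is the sequence-form gradient computed by the traversal. Since (3) is linear, every score has the form $\Pi^\top\vartheta$, and only $\vartheta$ is stored. Compute, from the leaves upward,

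$$\Psi(\varsigma)=e^{\vartheta(\varsigma)}\prod_{\iota\in\mathcal C(\varsigma)}\sum_a\Psi(\iota,a).$$

By induction, $\Psi(\varsigma)$ is the total exponential weight of the pure continuations of $\varsigma$. Playing $a$ at $\iota$ with probability proportional to $\Psi(\iota,a)$ therefore realizes $\operatorname{softmax}(\Pi^\top\vartheta)$, as in Farina et al. (2022).

**Splitting a signed vector.** The root vector is already a multiple of a strategy. Any other $v\in\{p_I,q_I\}$ has zero total mass for each player. Let $v$ now denote this player's part, and put $\bar v=\Pi v$. Compute, from the leaves upward,

$$\chi(\varsigma)=\max\Big\{[-\bar v(\varsigma)]_+,\ \max_{\iota\in\mathcal C(\varsigma)}\sum_a\chi(\iota,a)\Big\},\qquad \gamma=\chi(\varnothing),$$

where an empty maximum is zero. By induction, any nonnegative multiple of a realization plan that dominates $[-\bar v]_+$ also dominates $\chi$. The vector $\Pi[-v]_+$ is such a multiple, so $\gamma\le\|v\|_1/2$.

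A downward pass can distribute mass $\gamma$ so that each sequence receives at least $\chi$. This gives a realization plan $x''$ with $\gamma x''\ge\chi$. The vector $\bar v+\gamma x''$ is nonnegative, satisfies the flow constraints, and has root mass $\gamma$. It therefore equals $\gamma x'$ for a realization plan $x'$. Hence $\bar v=\gamma x'-\gamma x''$ with $2\gamma\le\|v\|_1$, as required.

**Resources.** Each level stores its anchor, two estimates, and running sums of scores and realization plans. This is $O(\ell)$ vectors in total. Each learner step takes $O(\ell)$ passes over the decision trees, so the whole run takes $O(\ell n)=O(T)$ passes. ∎
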